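# On exact factorization of piecewise affine strict contractions into half-space projections, with applications to the Moreau-Yosida approximation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Moreau-Yosida approximation, piecewise affine mapping, product of projections, Lipschitz constant.

LET

$$f(x)=\max\{f_i(x): i\in J\},\tag{1}$$

where $J$ is finite and each $f_i:\mathbb R^n\to\mathbb R$ is convex. For $\lambda>0$, write $p_\lambda(x)$ for the point $y$ at which $f(y)+\|y-x\|^2/(2\lambda)$ is least. Unmarked norms are Euclidean or spectral. The least value is the Moreau-Yosida approximation of $f$, and its gradient is

$$G_\lambda(x)=\frac1\lambda\,(x-p_\lambda(x)).\tag{2}$$

Both $p_\lambda$ and $\lambda G_\lambda$ are nonexpansive.

Answering a question of Qi, Sun and Han [1] proved that $G_\lambda$ is piecewise smooth when the $f_i$ are $C^2$ and satisfy a constant rank condition, and piecewise affine when the $f_i$ are linear. The simplest nonsmooth mapping of this kind is the projection onto a half-space $H=\{w:a^{\rm T}w\le b\}$, $\|a\|=1$:

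$$P_H(w)=w-(a^{\rm T}w-b)_+\,a.\tag{3}$$

On bounded sets it is the mapping $p_\lambda$ of a maximum of two affine functions. We ask whether this one kink generates all the others, exactly, in finitely many steps, and with an arbitrarily small loss in the Lipschitz constant.

Methods that treat one constraint at a time, such as Hildreth's [2], generally reach a polyhedral projection only in the limit. For linear mappings there is an exact result: by Kuo and Wu [3], a singular matrix of norm less than one is a finite product of orthogonal projections. For nonlinear mappings, the closest results known to us concern approximation. Anil, Lucas and Grosse [4] left open whether networks with layers nonexpansive in the Euclidean norm are universal. Goujon [5] and Murari, Furuya and Schönlieb [6] recently proved universal approximation theorems for such networks. Both approximate proximal or reflected proximal mappings of maxima of affine functions, and ref. [5] does so by half-space projections.

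We prove an exact theorem. Every piecewise affine mapping from $\mathbb R^n$ to $\mathbb R^m$ with Lipschitz constant less than one is, on all of $\mathbb R^n$, a finite product of half-space projections in dimension $3n+m+5$. We then derive a local factorization, with additional smooth factors, under the hypotheses of ref. [1]. Finally, we determine which polyhedral projections can be factored with no loss at all.

A mapping is piecewise affine if it is continuous and is affine on each of finitely many convex polyhedra covering its domain. Its Lipschitz constant is denoted by $\operatorname{Lip}$.

**Products and chains.** A mapping $T:\mathbb R^n\to\mathbb R^m$ is a *product in* $\mathbb R^N$ if there are closed half-spaces $H_1,\dots,H_k\subset\mathbb R^N$, $k\ge0$, such that

$$P_{H_k}\cdots P_{H_1}(x,0)=(T(x),0)\quad\text{for all }x\in\mathbb R^n.\tag{4}$$

A *chain in* $\mathbb R^d$ is a finite composition of half-space projections and nonexpansive affine mappings of $\mathbb R^d$ into itself.

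**Remark 1.** The half-spaces in eq. (4) and their order do not depend on $x$. Every product is piecewise affine and nonexpansive. A chain acting on some of the coordinates and fixing the rest is again a chain.

We use the following theorem, due to Zalgaller [7] in low dimensions and to Krat [8] in general. See also ref. [9], Section 1 and Theorem 2.6.

**Folding theorem.** *Let each simplex of a finite $d$-dimensional simplicial complex carry the metric of a nondegenerate Euclidean simplex, these metrics agreeing on common faces. Then there is a continuous mapping of the complex into $\mathbb R^d$ that is affine and distance preserving on each simplex of some finite subdivision.*

Three further ideas come from elsewhere. The running maxima in Step 2 below are used for narrow networks by Hanin [10]. The motion in Step 4 is Alexander's interpolation between a configuration and its contraction [11]. Supplying an expensive auxiliary quantity at small amplitude is suggested by the catalysts of Belovs, Jeffery and Yolcu [12].

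**Theorem 1.** *Suppose that $T:\mathbb R^n\to\mathbb R^m$ is piecewise affine and $\operatorname{Lip}T<1$. Then $T$ is a product in $\mathbb R^{3n+m+5}$.*

*Proof. Step 1.* We show that if $\Phi$ is a chain in $\mathbb R^d$ and $0<\gamma<1$, then $\gamma\Phi$ is a product in $\mathbb R^{d+1}$.

Identify $\mathbb R^d$ with $E=\mathbb R^d\times\{0\}$. Let $\mathscr S$ be the set of mappings of $E$ into itself that are products in $\mathbb R^{d+1}$. It is closed under composition and contains the half-space projections of $E$. We may also use projections onto hyperplanes, since each is a product of two half-space projections.

Fix a hyperplane $S$ of $E$, and let $E_\phi$ be $E$ rotated about $S$ through the angle $\phi$. Projecting from $E$ onto $E_\phi$ and back keeps the foot point on $S$ and multiplies the signed distance from $S$ by $\cos^2\phi$. Projecting successively onto $E_{\pi/k},E_{2\pi/k},\dots,E_\pi=E$ multiplies it by $-\cos^k(\pi/k)$, which tends to $-1$. Together these operations give every multiplier in $(-1,1]$.

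Using $d$ mutually orthogonal hyperplanes, we find in $\mathscr S$ all symmetric matrices of norm less than one, and all homotheties $w\mapsto cw+b$ with $0<c<1$. By the polar decomposition, a matrix is a product of a symmetric matrix of the same norm and finitely many reflections. If its norm is less than one, we can rescale these factors so that each has norm less than one. Hence $\mathscr S$ contains every affine mapping with Lipschitz constant less than one.

Write $\Phi=\Phi_l\cdots\Phi_1$, inserting the identity if there is no affine factor. Choose $1=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_l=\gamma$, with $\gamma_j<\gamma_{j-1}$ exactly at the affine factors. Each mapping $w\mapsto\gamma_j\Phi_j(w/\gamma_{j-1})$ lies in $\mathscr S$, and their composition is $\gamma\Phi$.

*Step 2.* Let $\mu_1,\dots,\mu_M:\mathbb R^n\to\mathbb R$ be piecewise affine. We show that there is a constant $C$ with the following property. If $|c_j|\le\delta$ for all $j$, and $r,r'>0$ satisfy $r'^2\le r^2-C\delta^2$, then some chain in $\mathbb R^{n+2}$ performs

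$$(rx,0,0)\longmapsto\Big(r'x,\ \sum_jc_j\mu_j(x),\ 0\Big)\quad\text{for all }x.\tag{5}$$

Each $\mu_j$ is a difference of two maxima of finitely many affine functions. Therefore

$$\sum_jc_j\mu_j=\max_{i\le q}\ell_i-\max_{i\le q}\ell_i',$$

where the $\ell_i,\ell_i'$ are affine with gradients of norm at most $B\delta$, and $q,B$ depend only on $\mu_1,\dots,\mu_M$.

For an affine function $\ell$, the affine mapping

$$(\rho x,t)\longmapsto\big(\rho'x,\ \tfrac12(t+\ell(x))\big)\tag{6}$$

is nonexpansive whenever $0<\rho'^2\le\rho^2-\|\nabla\ell\|^2$. Also, $t\mapsto t_+$ is a half-space projection. Put $t_k=2^{q+2-k}(\max_{i\le k}\ell_i-\ell_k)$. Then

$$t_1=0,\qquad t_{k+1}=\Big(\tfrac12\big(t_k+2^{q+2-k}(\ell_k-\ell_{k+1})\big)\Big)_+,\qquad \tfrac12(t_q+4\ell_q)=2\max_{i\le q}\ell_i.$$

Thus $q$ operations (6), with positive parts in between, place $2\max\ell_i$ in the first scalar coordinate. Another $q$ place $2\max\ell_i'$ in the second. We then apply $(t,t')\mapsto((t-t')/2,0)$.

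Each operation (6) needs to lower $\rho^2$ by at most $(2^{q+2}B\delta)^2$. After a final shrinking of the first block we obtain eq. (5), with $C=2q\,4^{q+2}B^2$.

*Step 3.* Choose $\gamma\in(0,1)$ with $\operatorname{Lip}T<\gamma^2$, and put $T_0=T/\gamma^2$. Write $T_0(x)=A_jx+b_j$ on finitely many full-dimensional polyhedra covering $\mathbb R^n$. Since $\|A_j\|<1$, there is $R>0$ such that all matrices $(A_j,\ b_j/R)$ have norm less than one.

The mapping

$$\widehat T(x,s)=\frac sR\,T_0\Big(\frac{Rx}s\Big),\qquad s>0,$$

is piecewise linear with these matrices as its pieces. It is therefore Lipschitz and extends continuously to $V=\mathbb R^n\times[0,\infty)$. Subdivide $V$ into a finite fan of simplicial cones on which $\widehat T$ is linear.

Cut each cone down to the simplex spanned by $0$ and its unit generators. Give this simplex the squared distance

$$\|v-v'\|^2-\|\widehat T(v)-\widehat T(v')\|^2.$$

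These metrics are nondegenerate and agree on common faces. Let $\zeta$ be the mapping into $\mathbb R^{n+1}$ given by the folding theorem, translated so that $\zeta(0)=0$.

The simplices of the subdivision that contain $0$ generate a finer simplicial fan covering $V$. Keep $\zeta$ on these simplices and extend it to $V$ by positive homogeneity. Then $Z=(\widehat T,\zeta):V\to\mathbb R^{m+n+1}$ is continuous, and it is a linear isometry on each cone of the finer fan. Since $V$ is convex, $Z$ is nonexpansive. It also preserves norms, so

$$v^{\rm T}v'\le Z(v)^{\rm T}Z(v')\qquad(v,v'\in V),$$

with equality when $v$ and $v'$ lie in the same cone.

Let $v_1,\dots,v_M$ be the unit generators of the finer fan, and put

$$z_i=Z(v_i),\qquad v(x)=(x,R),\qquad z(x)=Z(v(x)).$$

The first $m$ coordinates of $z(x)$ form $T_0(x)$. Let $\mu_i(x)\ge0$ be the coefficient of $v_i$ when $v(x)$ is expressed through the generators of a cone containing it, with $\mu_i(x)=0$ for all other generators. The $\mu_i$ are piecewise affine, and

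$$v(x)=\sum_i\mu_i(x)v_i,\qquad z(x)=\sum_i\mu_i(x)z_i,\tag{7}$$

$$v_i^{\rm T}v(x)\le z_i^{\rm T}z(x),\quad\text{with equality if }\mu_i(x)>0.\tag{8}$$

*Step 4.* Let $C$ be the constant of Step 2 for these $\mu_i$. Fix $\beta\in(\gamma,1)$. Choose an integer $K\ge2$ so large that $h=\pi/(2K)$ satisfies

$$\beta\cos^Kh\ge\gamma,\qquad KMCh^2<1-\beta^2.\tag{9}$$

For $0\le k\le K$, define

$$w_k(x)=\beta\cos^kh\,\big(\cos(kh)\,v(x),\ \sin(kh)\,z(x)\big),\qquad a_{ki}=\big(\sin(kh)\,v_i,\ -\cos(kh)\,z_i\big).$$

The $a_{ki}$ are unit vectors independent of $x$. For $k\ge1$, put $\delta_k=\beta\cos^{k-1}h\,\sin h\le h$. The addition formulas and eq. (7) give

$$w_{k-1}=w_k+\delta_k\sum_i\mu_ia_{ki}.\tag{10}$$

Since $\sin(kh)\cos(kh)\ge0$, eq. (8) gives

$$a_{ki}^{\rm T}w_k(x)\le0,\quad\text{with equality if }\mu_i(x)>0.\tag{11}$$

We remove the terms of the sum in eq. (10) one at a time. Set

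$$w_{k,i}=w_k+\delta_k\sum_{j>i}\mu_ja_{kj},\qquad e_{ki}=\delta_k\sum_{j>i}\mu_j\,a_{ki}^{\rm T}a_{kj},$$

so that $w_{k,0}=w_{k-1}$ and $w_{k,M}=w_k$. Consider the fixed half-space

$$H_{ki}=\{(w,t):a_{ki}^{\rm T}w\le t\}.$$

By eq. (11), the point $(w_{k,i},e_{ki})$ belongs to $H_{ki}$, and it lies on the boundary if $\mu_i>0$. Moreover,

$$(w_{k,i-1},\ e_{ki}-\delta_k\mu_i)=(w_{k,i},e_{ki})+\delta_k\mu_i\,(a_{ki},-1),$$

and $(a_{ki},-1)$ is an outer normal of $H_{ki}$. Hence, for every $x$,

$$P_{H_{ki}}(w_{k,i-1},\ e_{ki}-\delta_k\mu_i)=(w_{k,i},e_{ki}).\tag{12}$$

We now build a chain in dimension $d=(2n+m+2)+n+2$. Start with the nonexpansive affine mapping

$$(x,0)\longmapsto\big(w_0(x),\ rx,\ 0,\ 0\big),\qquad r=\sqrt{1-\beta^2}.$$

For $k=1,\dots,K$, and for $i=1,\dots,M$ within each $k$, do the following.

1. Use eq. (5) to place $e_{ki}-\delta_k\mu_i$ in the first scalar coordinate. This function is a combination of the $\mu_j$ with coefficients of modulus at most $h$, so it suffices to lower $r^2$ by $Ch^2$.
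2. Apply the projection in eq. (12).
3. Reset the scalar coordinate to zero.

By eq. (9), $r^2$ stays positive throughout. At the end, the first block equals $w_K=\beta\cos^Kh\,(0,z(x))$. By eq. (9) again, a nonexpansive linear mapping turns the final state into $(\gamma T_0(x),0)=(T(x)/\gamma,0)$. Step 1 now shows that $T$ is a product in dimension $d+1=3n+m+5$. ∎

**Remark 2.** The proof works because it needs $O(K)$ corrections of size $O(1/K)$, and their costs add in squares. The number of factors can be very large, and no efficient algorithm is claimed.

A ReLU network is a mapping

$$x\mapsto W_k\,\sigma(\cdots\sigma(W_0x+b_0)\cdots)+b_k,$$

where $\sigma$ takes positive parts coordinatewise. The number $\prod_j\|W_j\|$ is the usual upper bound for its Lipschitz constant. This bound can be made arbitrarily sharp without changing the function on a given polytope.

**Corollary 1.** *Suppose that $X\subset\mathbb R^n$ is a convex polytope, $T:X\to\mathbb R^m$ is piecewise affine and $L>\operatorname{Lip}T$. Then $T$ coincides on $X$ with a ReLU network of width $3n+m+5$ for which $\prod_j\|W_j\|\le L$.*

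*Proof.* Apply Theorem 1 to $L^{-1}T\circ P_X$, where $P_X$ is the projection onto $X$. On a bounded set, the mapping (3) equals $U^{\rm T}(\sigma(Uw+c)-c)$. Here $U$ is orthogonal with first row $-a^{\rm T}$, $c_1=b$, and the other entries of $c$ are large. Merge adjacent affine mappings and multiply the last one by $L$. ∎

Next we consider the setting of ref. [1]. Its constant rank constraint qualification (CRCQ) at a point $\bar p$ requires that every subfamily of the vectors $(\nabla f_i(y),1)$ with $f_i(\bar p)=f(\bar p)$ have constant rank for $y$ near $\bar p$.

**Theorem 2.** *Suppose that the $f_i$ are $C^2$ convex functions, CRCQ holds at $p_\lambda(\bar x)$, and $0<\theta<1$. Then, on some neighborhood of $\bar x$, each of $\theta p_\lambda$ and $\theta\lambda G_\lambda$ is a finite composition of half-space projections and locally defined nonexpansive $C^1$ mappings between Euclidean spaces.*

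*Proof.* Replacing $f$ by $\lambda f$, we take $\lambda=1$, and write $p=p_1$, $\bar p=p(\bar x)$. We discard the indices that are inactive at $\bar p$, which does not change $p$ near $\bar x$. All statements below are local.

Call a mapping *explicit* if it is a finite composition of $C^1$ mappings and piecewise affine mappings, with no restriction on their Lipschitz constants.

*Step 1. The mapping $p$ is explicit.* The proof of Theorem 1 in ref. [1] gives finitely many sets $I\subset J$ and $C^1$ mappings $y^I,\alpha^I,t^I$ of $x$ such that

$$x=y^I+\sum_{i\in I}\alpha_i^I\nabla f_i(y^I),\qquad\sum_{i\in I}\alpha_i^I=1,\qquad f_i(y^I)=t^I\quad(i\in I).$$

Define

$$\rho_I=\sum_{i\in I}(-\alpha_i^I)_++\sum_{i\in J}\big(f_i(y^I)-t^I\big)_+.$$

The same proof shows that $y^I(\bar x)=\bar p$ and $\rho_I(\bar x)=0$ for all $I$, and that for each $x$ near $\bar x$ some $\rho_I(x)$ vanishes.

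Let $p(x,s)$ be the proximal point at $x$ of $\max_i(f_i+s_i)$. By ref. [13], the solution of a $C^2$ parametric program is locally Lipschitz under the Mangasarian-Fromovitz condition, CRCQ, and the strong second-order sufficient condition for all multipliers. These hold for

$$\min\{t+\tfrac12\|y-x\|^2:\ f_i(y)+s_i\le t,\ i\in J\},$$

so $p(x,s)$ is Lipschitz near $(\bar x,0)$.

Take $s_i=-(f_i(y^I)-t^I)_+$, $\beta=\alpha_+^I/\|\alpha_+^I\|_1$ and $x'=y^I+\sum_{i\in I}\beta_i\nabla f_i(y^I)$. Then $y^I=p(x',s)$ and $\|x'-x\|+\|s\|=O(\rho_I)$. Hence $\|y^I-p(x)\|\le C_1\rho_I$ for some constant $C_1$. In each coordinate $j$,

$$p(x)_j=\min_I\{y^I(x)_j+C_1\rho_I(x)\},$$

which is explicit.

*Step 2. There is an explicit multiplier $\alpha(x)$.* Let $A(y)$ be the matrix with columns $(\nabla f_i(y),1)$. We first show that every solution of

$$A(p(x))\,\alpha=(x-p(x),1),\qquad\alpha\ge0,\tag{13}$$

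is a multiplier, that is, it vanishes at the indices inactive at $p(x)$.

Subtract a multiplier from $\alpha$. The difference lies in $\ker A(p(x))$, so it is a sum of kernel vectors $\delta$ of minimal support whose signs conform to its own [14]. In particular, $\delta_j\ge0$ for inactive $j$.

Let $S$ be the support of one such $\delta$. By CRCQ, $S$ indexes a minimal dependent set of columns at every point near $\bar p$. Put $g_j(y,t)=f_j(y)+t$; these functions all vanish at $(\bar p,-f(\bar p))$. By the constant rank theorem, one of the $g_j$, $j\in S$, is a $C^1$ function of the others, with nonzero partial derivatives. The mean value theorem then gives

$$\sum_{j\in S}\tilde\delta_j\big(f_j(p(x))-f(p(x))\big)=0,$$

where $\tilde\delta$ has the same signs as $\delta$. Active indices contribute zero, and inactive ones would contribute negative terms. So $S$ contains no inactive index, which proves the claim.

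For a set $B$ of linearly independent columns, let $u^B=A_B(y)^\dagger v$, padded with zeros, and let $u^\emptyset=0$. By CRCQ, the family of these sets does not depend on $y$. Thus the $u^B$ are $C^1$ in $(y,v)$, and the norms $\|A_B(y)^\dagger\|$ are bounded by some $C_2$.

Suppose that $A(y)\alpha=v$, $\alpha\ge0$, has a solution $\alpha$. Then every $\beta\ge0$ lies within $C_2\|v-A(y)\beta\|$ of a solution. To see this form of Hoffman's bound, decompose $(\alpha-\beta,1)$ as above in the kernel of $(A(y),\,A(y)\beta-v)$, and drop the terms whose last coordinate is zero.

Consequently, for a large constant $C_3$, the least possible value of $\alpha_1$ is

$$\min_B\big\{u_1^B+C_3\big(\|(-u^B)_+\|_1+\|v-A(y)u^B\|_1\big)\big\}.$$

Indeed, the bound shows that no term is smaller than this value, and an optimal basic solution attains it. Fix this $\alpha_1$, subtract its contribution from $v$, delete the first column, and repeat. With $y=p(x)$ and $v=(x-p(x),1)$, we obtain an explicit solution $\alpha(x)$ of eq. (13).

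*Step 3.* Put $\bar\alpha=\alpha(\bar x)$, $c_i=\nabla f_i(\bar p)$ and $Q=\sum_i\bar\alpha_i\nabla^2f_i(\bar p)$. Let $\Psi(x,s)$ be the proximal point at $x$ of

$$y\mapsto\max_i(c_i^{\rm T}y+s_i)+\tfrac12(y-\bar p)^{\rm T}Q(y-\bar p).$$

As the unique solution of a parametric convex quadratic program, $\Psi$ is piecewise affine. Define a $C^1$ mapping $\omega(y,\alpha)=(e,s)$ by

$$e=\sum_i\alpha_i(\nabla f_i(y)-c_i)-Q(y-\bar p),\qquad s_i=f_i(y)-c_i^{\rm T}y.$$

Its derivative vanishes at $(\bar p,\bar\alpha)$. Comparing optimality conditions gives

$$p(x)=\Psi(x-e,s),\qquad(e,s)=\omega(p(x),\alpha(x)).$$

Let $\Gamma(x,e,s)$ be $\Psi(x-e,s)$ or $x-\Psi(x-e,s)$, according to which mapping we wish to factor. It is piecewise affine, nonexpansive in $x$, and Lipschitz in $(e,s)$ with some constant $L$.

Choose $\tau\in(\theta,1)$ and $\Lambda>0$ with $\theta^2(\tau^{-2}+L^2\Lambda^{-2})<1$. Consider

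$$x\mapsto\big(\tau x,\sqrt{1-\tau^2}\,x\big)\mapsto\big(\tau x,\kappa(p,\alpha)\big)\mapsto\big(\tau x,\Lambda(e,s)\big)\mapsto\theta\,\Gamma(x,e,s).$$

The first arrow is a linear isometry. For some $\kappa>0$, the second is obtained by rescaling the factors of the explicit mapping $(p,\alpha)$ until each has Lipschitz constant less than one, and carrying $\tau x$ along unchanged. The third is $C^1$, and it is nonexpansive on a small ball because $\omega'(\bar p,\bar\alpha)=0$. The fourth is piecewise affine with Lipschitz constant less than one. Applying Theorem 1 to each piecewise affine factor completes the proof. ∎

When the $f_i$ are affine, $p_\lambda$ and $G_\lambda$ are piecewise affine on the whole space [15, Proposition 12.30]. So Theorem 1 shows that $\theta p_\lambda$ and $\theta\lambda G_\lambda$ are products in $\mathbb R^{4n+5}$ for every $\theta\in(0,1)$.

It remains to examine $\theta=1$. We do not characterize all products with Lipschitz constant one, but we can settle the case of $\lambda G_\lambda$ for $f_i(x)=c_i^{\rm T}x$. Here $\lambda G_\lambda$ is the projection $P_D$ onto $D=\lambda\operatorname{conv}\{c_i:i\in J\}$. Facets, normals and dihedral angles of a polyhedron are taken within its affine hull.

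**Theorem 3.** *For a nonempty convex polyhedron $D\subset\mathbb R^n$, the following are equivalent:*

(i) *no dihedral angle of $D$ exceeds $\pi/2$;*

(ii) *$P_D$ is a product in $\mathbb R^n$;*

(iii) *there is a chain $\Phi$ in some $\mathbb R^d$ with $\Phi(x,0)=(P_D(x),0)$ for all $x$.*

*Proof.* Assume (i), so that the outer unit normals of adjacent facets have nonpositive inner products. Move a point of $D$ in the direction of a facet normal $a_i$ until it reaches the hyperplane of that facet. It still satisfies the inequalities of the adjacent facets, so it lies in the facet. Starting from a relative interior point of any other facet, with normal $a_j$, we conclude that $a_i^{\rm T}a_j\le0$.

Describe the affine hull by pairs of opposite inequalities, using an orthonormal set of normals. We then have

$$D=\{x:a_i^{\rm T}x\le b_i,\ i=1,\dots,M\},\qquad a_i^{\rm T}a_j\le0\quad(i\ne j).\tag{14}$$

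We prove (ii) for all nonempty sets of the form (14) by induction on $M$. The sign argument is that of Chandrasekaran's method [16]. The case $M=0$ is trivial, and zero normals may be dropped, so let $\|a_M\|=1$.

Let $H$ be the last half-space and $D'$ the intersection of the others. Let $D''$ be given by the $M-1$ inequalities with data

$$a_i'=a_i-(a_i^{\rm T}a_M)a_M,\qquad b_i'=b_i-(a_i^{\rm T}a_M)b_M\qquad(i<M).$$

Both $D'$ and $D''$ contain $D$ and have the form (14). It therefore suffices to prove

$$P_D=P_{D''}P_HP_{D'}.\tag{15}$$

Write $y'=P_{D'}(x)=x-\sum_{i<M}\mu_ia_i$ with multipliers $\mu_i\ge0$. If $y'\in H$, both sides of eq. (15) give $y'$. Otherwise $y''=P_H(y')=y'-\nu a_M$ with $\nu>0$. Write $y=P_{D''}(y'')=y''-\sum_{i<M}\mu_i'a_i'$ with multipliers $\mu_i'\ge0$.

The points $y''$ and $y$ lie on the boundary of $H$, where the primed and unprimed inequalities have the same residuals. Thus $y\in D$. Constraint $M$ is active at $y$, and so is every constraint with $\mu_i'>0$. If $\mu_i>0$ and $\mu_i'=0$, then

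$$a_i'^{\rm T}y-b_i'\ \ge\ a_i'^{\rm T}y''-b_i'=-\nu\,a_i^{\rm T}a_M\ \ge\ 0,$$

so constraint $i$ is active too. Hence $x-y$ is a nonnegative combination of active normals, and $y=P_D(x)$. This proves (ii), which clearly implies (iii).

Now assume (iii), and suppose that two adjacent facets have outer unit normals with $0<n_1^{\rm T}n_2<1$. Put

$$E=\operatorname{span}\{n_1,n_2\},\qquad W=\{u\in E:n_1^{\rm T}u\le0,\ n_2^{\rm T}u\le0\}.$$

Take directional derivatives along $E$ at a relative interior point of the common face. They express $P_W$ as a composition of nonexpansive linear mappings and projections onto half-spaces whose boundaries contain $0$. If $U_j$ is the composition of the first $j$ factors on $E$, then

$$\|P_Wu-P_Wu'\|\le\|U_ju-U_ju'\|\le\|u-u'\|.\tag{16}$$

In particular, $U_j$ preserves norms on $W$.

We claim that every $U_j$ is a linear isometry. Suppose that $U=U_{j-1}$ is one. If the next factor is linear, the claim follows because $W$ has interior points in $E$. Otherwise

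$$U_ju=Uu-(b^{\rm T}u)_+a,\qquad\|a\|=1,\quad b=U^{\rm T}a\in E.$$

Since $\|U_ju\|^2=\|u\|^2-(b^{\rm T}u)_+^2$, we have $b^{\rm T}u\le0$ on $W$. So $b$ is a nonnegative combination of $n_1$ and $n_2$.

Suppose that $b\ne0$. Then $b^{\rm T}n_i>0$ for $i=1,2$. Let $e_i$ be the unit generator of the edge of $W$ orthogonal to $n_i$. As $P_W(n_i+te_i)=te_i$ for $t\ge0$, eq. (16) gives, for small $t>0$,

$$t^2=\|U_j(n_i+te_i)-U_jn_i\|^2=t^2\big(1-(b^{\rm T}e_i)^2\big).$$

Thus $b$ is orthogonal to $e_1$ and $e_2$, which span $E$. This contradiction shows that $b=0$ and $U_j=U$, proving the claim.

It follows that $P_W$ is an isometry, which is impossible because $P_Wn_1=0$. Hence (i) holds. ∎

For example, $\lambda G_\lambda$ is a product in $\mathbb R^n$ when $f(x)=\max_ix_i$. When $f(x)=\max_i|x_i|$ and $n\ge3$, it is not a product in any dimension, although $\theta\lambda G_\lambda$ is one for every $\theta\in(0,1)$. The strict inequality in Theorem 1 therefore cannot be relaxed, even for Moreau-Yosida gradients.
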